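# Nearly Tight Statistical Query Bounds for Gaussian Homogeneous Linear Classification with Independent Coarse Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarse label is a set that contains the true label. Suppose that every wrong label joins the set independently, with probability at most a fixed $\eta\in(0,1)$. If these probabilities do not depend on the instance, then $K$-class linear classifiers can be learned in polynomial time under the standard Gaussian distribution on $\mathbb R^n$. We show that this result does not extend to instance-dependent probabilities, and we nearly determine the cost of instance dependence.

For homogeneous classifiers, fixed target error and $C\log n\le K\le n$, where $C$ depends only on $\eta$, the Statistical Query complexity lies between
$$\exp\big(\Omega(\sqrt{K\log n})\big)\quad\text{and}\quad\exp\big(O(\sqrt{K\log n}\,\log^3K)\big).$$
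The lower bound applies even to predicting correctly with probability $4/K$. The upper bound also holds for the running time.

# CHAPTER 1. INTRODUCTION

## 1.1 Independent Coarse Labels

Instances are drawn from the standard Gaussian measure $\gamma$ on $\mathbb R^n$. The target is a *homogeneous linear classifier*
$$c(x)=\operatorname{argmax}_{j\in[K]}\,w_j\cdot x,$$
where $w_1,\dots,w_K$ are distinct and ties go to the smallest index. The error of a hypothesis $h$ is $\Pr_{x\sim\gamma}[h(x)\ne c(x)]$. Throughout, $n,K\ge2$ and logarithms are natural.

The learner sees a set of candidates for $c(x)$, generated as follows.

**Definition 1.1 (Independent coarsening).** Let $I\subset[0,1)$ be an interval and let $\eta_1,\dots,\eta_K:\mathbb R^n\to I$ be unknown measurable functions, called *rates*. An example is generated in three steps.

1. Draw $x\sim\gamma$ and put $c(x)$ in $S$.
2. Put each $j\neq c(x)$ in $S$ independently, with probability $\eta_j(x)$.
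3. Reveal $(x,S)$.

Benchmarks for instance-dependent partial label learning are generated in this way, although without a cap on the rates [Xu+21]. When $I=[0,\eta]$, a number of examples polynomial in $n$, $K$, $1/\varepsilon$ and $1/(1-\eta)$ suffices for error $\varepsilon$ [LD14]. The question is therefore computational.

**Definition 1.2 (Statistical Query algorithm [Kea98]).** An SQ algorithm adaptively submits measurable functions $q(x,S)\in[-1,1]$ with tolerances $\tau>0$. For each, it receives a number within $\tau$ of $\mathbb E[q(x,S)]$. Its *complexity* is the larger of its number of queries and its largest inverse tolerance.

## 1.2 Known Bounds

Fotakis et al. [Fot+21] simulate any SQ algorithm for true labels from coarse labels, provided the coarsening is information preserving. Iakovidis [Iak, Theorems 5.4 and 5.5] proves that independent coarsening is information preserving when the rates are constants. This gives a polynomial-time learner. The same thesis allows instance dependence when all wrong labels share one rate $\eta(x)$ [Iak, Theorem 5.3]. Definition 1.1 lets the rate depend on both the label and the instance.

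Two approaches are available for this model.

- Discard every example with $|S|>1$. This costs a factor $(1-\eta)^{-K}$.
- Draw a random label from $S$ and run an agnostic learner, such as that of [Iak, Chapter 6]. This costs $n^{\mathrm{poly}(K)}$ for fixed $\varepsilon$ and $\eta$. The polynomial-time robust learners of [DIM26] need a much smaller noise rate than this reduction produces.

The closest lower bound is due to Diakonikolas, Iakovidis, Kane and Zarifis [Dia+25a]. Under the Gaussian, they prove an $n^{\Omega(K)}$ SQ bound for reaching error $1/(2K)$ from partial labels with separation $1/\mathrm{poly}(K)$. Their sets come from complementary labels, so the inclusions are dependent. Independence rules out a bound of that form, since one can wait for singletons. The lower bounds of [Dia+25b] concern flipped labels under non-Gaussian marginals.

## 1.3 Results

Fix $\eta,\varepsilon\in(0,1)$. The following statements concern homogeneous classifiers under the Gaussian.

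- **Lower bound (Theorem 3.2).** Suppose that the rates lie in $[\eta-\theta,\eta]$, that $K\le n$, and that $\theta K\ge C\log n$ for an absolute constant $C$. Then predicting correctly with probability $4/K$ requires SQ complexity $\exp(\Omega(\sqrt{\theta K\log n}))$.
- **Upper bound (Theorem 4.5).** For rates in $[0,\eta]$ and $K\ge\log n$, error $\varepsilon$ is achievable with time and SQ complexity $\exp(O(\sqrt{K\log n}\,\log^3K))$.

Taking $\theta=\eta$, the two exponents agree up to a factor $O(\log^3K)$. To our knowledge, these are the first superpolynomial lower bound for this model and the first algorithm for it that is subexponential in $K$ when $n=\mathrm{poly}(K)$.

The following picture suggests the square root. Let the classes be $K$ equal sectors of a hidden plane. A given run of $L$ consecutive labels is absent from $S$ with probability about $e^{-L}$. The examples in which this happens avoid a wedge, and the wedge is visible in moments of degree about $K/L$. The resulting cost $e^Ln^{K/L}$ is smallest at $L=\sqrt{K\log n}$.

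## 1.4 Overview

- In Chapter 2 we construct rates for which the observed set reveals almost nothing about the low frequencies of the true label.
- In Chapter 3 we deduce the SQ lower bound.
- In Chapter 4 we give the algorithm, which works for every homogeneous classifier.
- In Chapter 5 we list the questions that remain.

# CHAPTER 2. HIDING THE TRUE LABEL

In this chapter and the next, the labels are $\mathbb Z_K$ and $\omega=e^{2\pi\mathrm i/K}$. For $\xi\in[0,1)^K$, let $P_\xi$ be the law of a set containing each $j$ independently with probability $\xi_j$. Let $P_\xi^j$ be the same law with $j$ forced into the set.

**Theorem 2.1.** Let $0<\theta\le\eta<1$. Let $d\ge1$ and $m\ge\log(4K)$ be integers with $8000\,md\le\theta K$. There is a random pair $(y,\xi)$, with $y$ uniform on $\mathbb Z_K$ and $\xi\in[\eta-\theta,\eta]^K$, such that $S\sim P_\xi^y$ satisfies
$$\sum_{A\subseteq\mathbb Z_K}\Big|\mathbb E\big[\omega^{ky}\,\mathbb 1(S=A)\big]\Big|\le10Ke^{-m}\qquad(1\le|k|\le d).$$

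Forcing a label into the set acts as a derivative in its rate. We draw the rates from a Gaussian field and cancel this derivative by integration by parts. The computation uses the classical representation of Hermite polynomials by complex Gaussians.

*Proof.* **Two filters.** Say that a vector in $\mathbb C^K$ has *frequencies at most $N$* if it is a combination of the vectors $(\omega^{kj})_j$ with $|k|\le N$. Let $\Pi$ be the orthogonal projection onto frequencies at most $3d$. It is a real symmetric circulant matrix with diagonal entries $\nu=(6d+1)/K\le7d/K$.

The Fejér operator $\mathcal F_N$ multiplies frequency $k$ by $(1-|k|/N)_+$. It is convolution with a probability vector. Put $V=2\mathcal F_{2d}-\mathcal F_d$. This real circulant matrix fixes frequencies at most $d$, annihilates those above $2d$, and satisfies $\|V\|_{\infty\to\infty}\le3$.

**The weights.** Let $u,g\sim\mathcal N(0,\Pi)$ be independent, and define
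$$\zeta=\frac{u+\mathrm ig}{\sqrt\theta},\qquad Z=\operatorname{diag}(\zeta),\qquad F=\sum_{t=0}^{m-1}(-VZ)^t\mathbf 1,\qquad X=12\|\zeta\|_\infty .$$
Since $\mathbb E|u_j+\mathrm ig_j|^m=(2\nu)^{m/2}\Gamma(1+m/2)\le(\nu m)^{m/2}$, we have
$$\mathbb E X^m\le K\Big(\frac{144\nu m}{\theta}\Big)^{m/2}\le K\Big(\frac{1008}{8000}\Big)^{m/2}\le Ke^{-m}\le\frac14. \tag{2.1}$$
Hence the event $\mathcal G=\{X\le1\}$ has probability at least $3/4$. Because $\|VZ\|_{\infty\to\infty}\le X/4$,
$$\|F-\mathbf 1\|_\infty\le\tfrac13\ \text{ on }\mathcal G,\qquad \|F\|_\infty\le\tfrac43X^m\ \text{ off }\mathcal G. \tag{2.2}$$

**The rates.** The interval $[-\log(1-\eta+\theta),\,-\log(1-\eta)]$ has length at least $\theta$. Let $a_*$ be its midpoint, and let $a_j$ be $a_*+\sqrt\theta\,u_j$ clipped to this interval. Set $\xi_j=1-e^{-a_j}\in[\eta-\theta,\eta]$.

Let $\chi_j$ indicate that no clipping occurs in coordinate $j$. On $\mathcal G$ we have $\sqrt\theta|u_j|\le\theta/12$, so every $\chi_j$ equals $1$ there. For each set $A$, the function $u\mapsto P_\xi(A)$ is bounded and Lipschitz. Differentiating the product that defines it gives, almost surely,
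$$\partial_{u_j}P_\xi(A)=\sqrt\theta\,\chi_j\,\big(P^j_\xi(A)-P_\xi(A)\big). \tag{2.3}$$

**The cancellation.** Fix $1\le|k|\le d$ and put $\Phi_j=\omega^{kj}F_j$. The vector $F$ has frequencies at most $2d$, so $\Pi\Phi=\Phi$. Each $\Phi_j$ is a polynomial in $u+\mathrm ig$, so $(\partial_{u_l}+\mathrm i\,\partial_{g_l})\Phi_j=0$. Gaussian integration by parts therefore gives
$$\mathbb E\big[(u_j+\mathrm ig_j)\Phi_jP_\xi(A)\big]=\sum_l\Pi_{jl}\,\mathbb E\big[\Phi_j\,\partial_{u_l}P_\xi(A)\big].$$
Sum over $j$, and use $\Pi\Phi=\Phi$ and (2.3). This gives
$$\mathbb E\Big[P_\xi(A)\sum_j\zeta_j\Phi_j\Big]=\mathbb E\Big[\sum_j\chi_j\Phi_j\big(P_\xi^j(A)-P_\xi(A)\big)\Big].$$
Rearranging,
$$\mathbb E\Big[\sum_j\Phi_jP^j_\xi(A)\Big]=\mathbb E\Big[P_\xi(A)\sum_j(1+\zeta_j)\Phi_j\Big]+\mathbb E\Big[\sum_j(1-\chi_j)\Phi_j\big(P^j_\xi(A)-P_\xi(A)\big)\Big]. \tag{2.4}$$

The operator $V$ preserves the Fourier coefficients at $\pm k$, and $F+VZF=\mathbf 1-(-VZ)^m\mathbf 1$. Since $\sum_j\omega^{kj}=0$,
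$$\Big|\sum_j(1+\zeta_j)\Phi_j\Big|=\Big|\sum_j\omega^{kj}(F+VZF)_j\Big|\le KX^m.$$

Now take absolute values in (2.4) and sum over $A$. The first term on the right contributes at most $K\,\mathbb EX^m$. The second vanishes on $\mathcal G$, so by (2.2) it contributes at most $\frac83K\,\mathbb EX^m$. Restricting the left side to $\mathcal G$ costs at most $\frac43K\,\mathbb EX^m$. Altogether,
$$\sum_A\Big|\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_j\omega^{kj}F_jP_\xi^j(A)\Big]\Big|\le5K\,\mathbb EX^m. \tag{2.5}$$

**The distribution.** The substitution $g\mapsto-g$ conjugates $F$ and preserves $\mathcal G$ and $\xi$. So (2.5) also holds with $\operatorname{Re}F_j$ in place of $F_j$.

By cyclic symmetry, $N_0=\mathbb E[\mathbb 1_{\mathcal G}\operatorname{Re}F_j]$ does not depend on $j$. By (2.2), its integrand is nonnegative and $N_0\ge\frac23\cdot\frac34=\frac12$. Give the outcome $(y=j,u,g)$ the density
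$$\frac{\mathbb 1_{\mathcal G}\operatorname{Re}F_j}{KN_0}$$
with respect to counting measure times the Gaussian law of $(u,g)$. Then $y$ is uniform. Dividing (2.5) by $KN_0$ and applying (2.1) proves the theorem. □

# CHAPTER 3. THE STATISTICAL QUERY LOWER BOUND

We now place the labels on sectors of a random plane. Hiding a low-dimensional construction in a random subspace follows [DKS17], [Dia+21] and, for multiclass classifiers, [Dia+25a].

## 3.1 Correlation with a Random Plane

The next estimate is standard in this method. We include a proof of the form that we need.

**Lemma 3.1.** Let $f$ be square integrable under the standard Gaussian on $\mathbb R^2$ and orthogonal to all polynomials of degree at most $d$. Let $W$ be a uniformly random $2\times n$ matrix with orthonormal rows. For every $q:\mathbb R^n\to[-1,1]$,
$$\mathbb E_W\Big(\mathbb E_x[q(x)f(Wx)]\Big)^2\le\|f\|_2^2\Big(\frac{4(d+1)}n\Big)^{(d+1)/2}.$$

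*Proof.* Write $f_W(x)=f(Wx)$ and $t=d+1$, and let $W'$ be an independent copy of $W$. By Cauchy–Schwarz,
$$\mathbb E_W\langle q,f_W\rangle^2=\langle q\otimes q,\ \mathbb E_W f_W\otimes f_W\rangle\le\big(\mathbb E\langle f_W,f_{W'}\rangle^2\big)^{1/2}.$$
Expand $f$ in Hermite polynomials in the left and right singular bases of $WW'^T$, whose singular values are $\sigma_1,\sigma_2\le1$. Terms with different indices are orthogonal, and those of index $(a,b)$ have correlation $\sigma_1^a\sigma_2^b$. Only indices with $a+b\ge t$ occur, so
$$|\langle f_W,f_{W'}\rangle|\le\|WW'^T\|^t\,\|f\|_2^2.$$
Each of the four entries of $WW'^T$ is distributed as a coordinate of a random unit vector. Its moment of order $2t$ is at most $(2t-1)!!/n^t\le(t/n)^t$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|WW'^T\|^{2t}\le(4t/n)^t$. □

## 3.2 Hardness of Learning

**Theorem 3.2.** There is an absolute constant $C$ with the following property. Let $0<\theta\le\eta<1$, $K\le n$ and $\theta K\ge C\log n$, and put $H=\sqrt{\theta K\log n}$. Consider any SQ algorithm, possibly randomized, of complexity at most $e^{H/2000}$. There are a homogeneous linear classifier, rates in $[\eta-\theta,\eta]$ and valid query answers for which, with probability greater than $1/2$, its output has Gaussian error greater than $1-4/K$.

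*Proof.* Put
$$m=\lfloor H/90\rfloor,\qquad d=\lfloor H/(90\log n)\rfloor,\qquad\tau=e^{-H/2000}.$$
We have $md\le\theta K/8100$ and $K\le n\le e^{H/\sqrt C}$. For large $C$, Theorem 2.1 therefore applies, and $4(d+1)\le\sqrt n$. Let $(y,\xi,S)$ be as in that theorem, and let $\mu$ be the law of $S$.

For $W$ as in Lemma 3.1, let $c_W$ have weight vectors
$$w_j=W^T\big(\cos(2\pi j/K),\ \sin(2\pi j/K)\big)^T.$$
Its classes are $K$ equal sectors in the variable $Wx$. We compare two distributions, both with $x\sim\gamma$.

- Under $D_0$, the set has law $\mu$ and is independent of $x$.
- Under $D_W$, the set has the law of $S$ conditioned on $y=c_W(x)$.

The distribution $D_W$ uses random rates. We replace them by functions of $x$ below.

**One query.** For $\mu(A)>0$, define $f_A$ on $\mathbb R^2$ to equal $K\Pr[y=j\mid S=A]-1$ on sector $j$. It has mean zero, $\|f_A\|_2^2\le K$, and
$$\mathbb E_{D_W}q-\mathbb E_{D_0}q=\sum_A\mu(A)\,\mathbb E_x[q(x,A)f_A(Wx)]. \tag{3.1}$$
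Regard $f_A$ as a function of the angle. Split its Fourier series as $f_A^{\rm lo}+f_A^{\rm hi}$, where $f_A^{\rm lo}$ contains the frequencies $|k|\le d$.

Integrating over the sectors shows that the coefficient at $k\ne0$ has modulus at most $|\mathbb E[\omega^{-ky}\mid S=A]|$. By Theorem 2.1, the low parts contribute at most $20dKe^{-m}\le\tau/4$ to (3.1).

On any circle about the origin, a polynomial of degree at most $d$ is a trigonometric polynomial of degree at most $d$. Hence $f_A^{\rm hi}$ is orthogonal to all such polynomials. By Lemma 3.1 and Jensen's inequality, the contribution of the high parts has second moment, over $W$, at most
$$Kn^{-(d+1)/4}\le Ke^{-H/360}\le e^{-H/400}.$$
Thus (3.1) exceeds $\tau/2$ in absolute value with probability at most $16e^{-H/400}/\tau^2$.

**All queries.** Run the algorithm with exact answers from $D_0$. Its queries and its output $h$ depend only on its random seed. By a union bound, with probability at least $1-16e^{-H/1000}\ge0.9$ over the seed and $W$, all these answers are within $\tau/2$ of the expectations under $D_W$.

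**Rates that are functions of the instance.** For each $j$, choose a measurable map $\xi^{(j)}:[0,1)\to[\eta-\theta,\eta]^K$ that sends Lebesgue measure to the law of $\xi$ given $y=j$. Extend it with period $1$. For a positive integer $M$, define
$$(\eta_l(x))_{l\in\mathbb Z_K}=\xi^{(c_W(x))}\big(M\,(Wx)_1\big).$$
The resulting distribution $D_{W,M}$ satisfies Definition 1.1 exactly.

Fejér's lemma [Zyg02] states that $\int a(t)b(Mt)\,dt\to\int a\cdot\int_0^1b$ as $M\to\infty$, for integrable $a$ and bounded $b$ of period $1$. Apply it for each $j$ and $A$, with $b(t)=P^j_{\xi^{(j)}(t)}(A)$. It gives $\mathbb E_{D_{W,M}}q\to\mathbb E_{D_W}q$ for every $W$ and $q$.

By dominated convergence, there is an $M$ for which, with probability at least $0.85$, all answers from $D_0$ are valid for $D_{W,M}$. Let the oracle give the $D_0$ answer whenever it is valid, and the exact answer otherwise.

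**The output.** For every $x\neq0$, the label $c_W(x)$ is uniform over the choice of $W$. Thus $h$ has expected accuracy $1/K$, and by Markov's inequality it reaches accuracy $4/K$ with probability at most $1/4$. The algorithm therefore has error greater than $1-4/K$ with probability at least $0.6$. Averaging gives one $W$ for which this holds over the seed alone. □

# CHAPTER 4. A NEARLY MATCHING ALGORITHM

Throughout this chapter the rates lie in $[0,\eta]$ and, without loss of generality, $\varepsilon<1/2$.

The algorithm first finds regions in which the true label belongs to a short list $T$. In such a region, the event $|S\cap T|=1$ is reasonably likely and identifies the label. It then fits a halfspace to each pair of labels. The regions may have very small measure, so the main task is to show that fitting them forces accuracy on the whole space.

We use two conventions. Running time counts real arithmetic operations, including exponentials. We also use queries $\mathbb E[f(x)b(x,S)]$ with $\|f\|_2\le1$ and $|b|\le1$. These reduce to bounded queries with polynomial overhead, since clipping $f$ to $[-M,M]$ changes the expectation by at most $1/M$.

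## 4.1 Learning from Nearly Clean Labels

The last stage is the classical all-pairs method, which is also used for Gaussian multiclass learning in [DIM26].

**Lemma 4.1.** Let $0<\delta<1$. Suppose that known weights $\psi_i(x,S)\in[0,1]$ satisfy $\mathbb E[\psi_i\mathbb 1(c(x)\ne i)]\le(\delta^2/40)^2$ for all $i$. With time and SQ complexity $\mathrm{poly}(n,K,1/\delta)$, apart from evaluating the weights, one can find vectors $v_{ij}=-v_{ji}$ such that
$$\mathbb E[\psi_i\,\mathbb 1(v_{ij}\cdot x\le0)]<\delta\qquad(i\ne j). \tag{4.1}$$

*Proof.* For $i<j$, consider the convex, $2$-Lipschitz function
$$\mathcal H(v)=\mathbb E\big[\psi_i(1-v\cdot x)_++\psi_j(1+v\cdot x)_+\big].$$
Let $a$ be the unit vector along $w_i-w_j$, and evaluate $\mathcal H$ at $4a/\delta$. The terms in which the weight's index is the true label contribute at most $\Pr[|a\cdot x|\le\delta/4]\le\delta/4$. By Cauchy–Schwarz, the others contribute at most $2(\delta^2/40)(1+4/\delta)\le\delta/4$.

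The minimum of $\mathcal H$ on the ball of radius $4/\delta$ is therefore at most $\delta/2$. Projected subgradient descent, with subgradients estimated to Euclidean accuracy $\delta^2/100$, finds $v_{ij}$ with $\mathcal H(v_{ij})<\delta$ in $\mathrm{poly}(1/\delta)$ steps. This implies (4.1) for both orders of the pair. □

Define $h(x)=i$ if $v_{ij}\cdot x>0$ for all $j\ne i$. At most one label has this property, and we put $h(x)=1$ if none does. Every mistake of $h$ lies in one of the sets
$$B_{ij}=\{x:\ c(x)=i,\ \ v_{ij}\cdot x\le0,\ \ v_{il}\cdot x>0\text{ for all }l<j,\ l\ne i\}. \tag{4.2}$$
There are at most $K^2$ of these sets, and they are disjoint convex cones.

**Corollary 4.2.** Fix $\eta\in(0,1)$ and $\varepsilon$, and let $K=K(n)\le n$. Learning homogeneous linear classifiers under the Gaussian, with rates in $[0,\eta]$, has polynomial SQ complexity if and only if $K=O(\log n)$.

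*Proof.* Take $\psi_i=\mathbb 1(S=\{i\})$ and $\delta=\varepsilon(1-\eta)^K/K^2$. Then (4.1) gives $\gamma(B_{ij})<\varepsilon/K^2$, at cost $\mathrm{poly}(n)\,2^{O(K)}$. Conversely, if $K/\log n$ is unbounded, apply Theorem 3.2 with $\theta=\eta$ along a subsequence. □

## 4.2 A Cone with Few Competing Labels

Let $L$ be a positive multiple of $8$, and put
$$\Lambda=\log\frac K\varepsilon,\qquad r=\Big\lceil\frac{8K}L\log\frac{100}\varepsilon\Big\rceil,\qquad s=\frac\varepsilon{16r},\qquad\beta=\frac\varepsilon{2K^3}.$$
Both $\log(1/s)$ and $\log(1/\beta)$ are $O(\Lambda)$. The next proof combines random sampling in the style of [CS89] with the rotation argument of [Kan11].

**Lemma 4.3.** Consider at most $K^2$ disjoint convex cones of total measure at least $\varepsilon$. There are a convex cone $B$ inside one of them, a set $T$ of at most $L$ labels and a label $k\in T$ such that $\gamma(B)\ge\beta$ and
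$$\Pr\big[(w_k-w_j)\cdot(x+sg)\le0\ \big|\ x\in B\big]\le\tfrac14\qquad(j\notin T),$$
where $x,g\sim\gamma$ are independent.

*Proof.* Let $Q$ consist of $r$ independent uniform labels, and let $c_Q$ be the argmax restricted to $Q$. Write $x'=x+sg$. Call $(x,g)$ *bad* if either of the following holds:

1. $c_Q(x)\ne c_Q(x')$;
2. more than $L/8$ labels score at least as high as $c_Q(x')$ at $x'$.

For the first event, put $x_\phi=x\cos\phi+g\sin\phi$ and $\alpha=\arctan s$, so that $x'$ is a positive multiple of $x_\alpha$. Apart from finitely many angles, $\phi\mapsto c_Q(x_\phi)$ divides the circle into at most $r$ arcs, because its classes are convex cones. The law of $(x_\phi,x_{\phi+\alpha})$ does not depend on $\phi$. Averaging over $\phi$ bounds the probability by $r\alpha/(2\pi)\le\varepsilon/100$.

For the second event, the scores at $x'$ are almost surely distinct, so $Q$ must miss the top $L/8$ labels. This has probability at most $e^{-rL/(8K)}\le\varepsilon/100$.

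Fix a $Q$ for which the bad probability is at most $\varepsilon/50$. Split the given cones according to $c_Q(x)$. This produces at most $K^3$ convex cones, and those of measure at least $\beta$ have total measure at least $\varepsilon/2$. One of the latter, $B$, has conditional bad probability at most $1/25$. Let $k$ be the value of $c_Q$ on $B$, and define
$$T=\Big\{j:\ \Pr\big[(x,g)\text{ is not bad and }w_j\cdot x'\ge w_k\cdot x'\ \big|\ x\in B\big]\ge\tfrac18\Big\}.$$
These probabilities sum to at most $L/8$, so $|T|\le L$. The probability for $j=k$ is at least $24/25$, so $k\in T$. For $j\notin T$, the probability in the statement is at most $1/8+1/25\le1/4$. □

## 4.3 A Polynomial That Exposes the Cone

We use the following standard facts.

- **Log-concavity [LV07].** Log-concavity is preserved by restriction to convex sets, linear images and independent sums. A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $\Pr[Y\le\mathbb EY]\ge1/e$. Moreover $\|Y-\mathbb EY\|_q\le C_0q\sigma$ for $q\ge2$, where $C_0\ge1$ is absolute.
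- **Hypercontractivity [ODo14].** The operator $U_\rho f(x)=\mathbb E_gf(\rho x+\sqrt{1-\rho^2}\,g)$ multiplies the Hermite component of degree $l$ by $\rho^l$. It satisfies $\|U_\rho f\|_{1+1/\rho^2}\le\|f\|_2$. In particular, $\|p\|_2\le3^{\deg p}\|p\|_1$ for every polynomial $p$.

Write $p_+$ and $p_-$ for the positive and negative parts of $p$, and put
$$J(p)=\mathbb E[p_+\mathbb 1_B]-\mathbb E[p_-].$$

**Lemma 4.4.** There is an integer $D=O(\Lambda^3/s)$, depending only on $K,\varepsilon,L$, with the following property. For $B,T,k$ as in Lemma 4.3, some polynomial $p$ of degree at most $D$ satisfies

1. $p(x)\le0$ whenever $c(x)\notin T$;
2. $\|p\|_2\le3^{D+1}$;
3. $J(p)\ge\beta^3/4$.

One-sided polynomials are familiar from reliable learning [KT14], and sums of high even powers from learning intersections of halfspaces [KS08]. Working at width $s$ near the origin would call for degree about $1/s^2$. We obtain $1/s$ by moving along the cone to a place where it is wider.

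*Proof.* **Margins at the centroid.** Let $z=\mathbb E[x\mid x\in B]$, which lies in $B$. By Jensen's inequality,
$$e^{|z|^2}\le\mathbb E[e^{z\cdot x}\mid x\in B]\le e^{|z|^2/2}/\beta,$$
so $|z|^2\le2\log(1/\beta)$.

For $j\notin T$, let $a_j$ be the unit vector along $w_k-w_j$, and let $\sigma_j^2=\operatorname{Var}(a_j\cdot x\mid x\in B)$. Conditioned on $x\in B$, the variable $a_j\cdot(x+sg)$ is log-concave. By Lemma 4.3, its mean is positive and it has mass at least $1/e-1/4>1/9$ between zero and its mean. The density bound gives
$$a_j\cdot z\ge\tfrac19\sqrt{\sigma_j^2+s^2}. \tag{4.3}$$

Choose an integer $b=O(\Lambda)$ with $K4^{-b}\le\beta^3/64$. Define
$$\rho=\sqrt{1-s},\qquad R=\frac{36C_0b}{\sqrt s},\qquad u=(R-\rho)z,$$
$$\ell_j(y)=\frac{a_j\cdot(y-\rho z)}{R\,a_j\cdot z},\qquad\Psi=\sum_{j\notin T}\ell_j^{2b}.$$
Since $a_j\cdot(y+u)=R(a_j\cdot z)(1+\ell_j(y))$, we have
$$c(y+u)\notin T\ \Longrightarrow\ \Psi(y)\ge1. \tag{4.4}$$

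**Smoothing.** Let $G=U_\rho\mathbb 1_B$, so that $0\le G\le1$. The Hermite expansion gives $\mathbb E[G\mathbb 1_B]\ge\gamma(B)^2$. By Cauchy–Schwarz,
$$\mathbb E[G^2\mathbb 1_B]\ge\gamma(B)^3\ge\beta^3. \tag{4.5}$$

The function $G/\gamma(B)$ is the density, with respect to $\gamma$, of $Y=\rho x+\sqrt s\,g$ conditioned on $x\in B$. Each $\ell_j(Y)$ is centered and log-concave. By (4.3), its standard deviation is at most
$$\frac{9\sqrt{\sigma_j^2+s}}{R\sqrt{\sigma_j^2+s^2}}\le\frac9{R\sqrt s}.$$
Hence $\|\ell_j(Y)\|_{2b}\le1/2$, and
$$\mathbb E[G^2\Psi]\le\mathbb E[G\Psi]\le K4^{-b}\le\beta^3/64. \tag{4.6}$$

**Truncation.** Write $G=G_1+\Delta$, where $G_1$ is the Hermite truncation at degree $D_0$. Factor $U_\rho=U_{\sqrt\rho}U_{\sqrt\rho}$. One factor damps the components above degree $D_0$, and hypercontractivity applies to the other. Thus
$$\|\Delta\|_{1+1/\rho}\le\rho^{D_0/2}\le e^{-sD_0/4}.$$
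Since $\frac12-\frac1{1+1/\rho}\ge\frac s8$, Hölder's inequality gives
$$\|\Delta\,\ell_j^b\|_2\le e^{-sD_0/4}\,\|\ell_j\|_{8b/s}^b.$$
The affine function $\ell_j$ has constant term at most $1$ in absolute value and, by (4.3), slope at most $1/s$. So $\|\ell_j\|_{8b/s}\le1+\sqrt{8b/s}/s=e^{O(\Lambda)}$. We can therefore choose $D_0=O(\Lambda^2/s)$ such that
$$\mathbb E[\Delta^2(1+\Psi)]\le\beta^3/64.$$
Together with (4.5) and (4.6), this gives
$$\mathbb E[G_1^2\mathbb 1_B]\ge\beta^3/2-\beta^3/64,\qquad\mathbb E[G_1^2\Psi]\le\beta^3/16.$$
The polynomial $p_0=G_1^2(1-\Psi)$ consequently satisfies
$$J(p_0)\ge\mathbb E[G_1^2\mathbb 1_B]-2\,\mathbb E[G_1^2\Psi]\ge\beta^3/3,\qquad\|p_0\|_1\le2.$$

**Moving along the cone.** Let $e_N(t)=\sum_{l\le N}t^l/l!$, and define
$$p(x)=e^{-|u|^2/2}\,e_N(u\cdot x/2)^2\,p_0(x-u).$$
Property 1 follows from (4.4), for every $N$.

The substitution $x=y+u$ turns $p(x)\,d\gamma(x)$ into $\chi(y)p_0(y)\,d\gamma(y)$, where
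$$\chi(y)=\big(e^{-t}e_N(t)\big)^2,\qquad t=u\cdot(y+u)/2.$$
Taylor's theorem gives
$$|e^{-t}e_N(t)-1|\le e^{|t|}\frac{|t|^{N+1}}{(N+1)!}\le e^{-N+4|t|}.$$
As $t\sim\mathcal N(|u|^2/2,|u|^2/4)$, we obtain $\|\chi-1\|_2\le e^{-N+O(1+|u|^2)}$. We also have $|u|^2=O(\Lambda^3/s)$ and $\|p_0\|_2\le2\cdot3^{2D_0+2b}$. So some $N=O(\Lambda^3/s)$ ensures
$$\|\chi-1\|_2\,\|p_0\|_2\le\beta^3/12.$$

Because $B$ is a convex cone containing $z$, we have $B+u\subseteq B$. It follows that
$$J(p)\ge\mathbb E[\chi\,(p_0)_+\mathbb 1_B]-\mathbb E[\chi\,(p_0)_-]\ge\beta^3/3-\beta^3/12=\beta^3/4.$$
Finally, $\|p\|_1=\mathbb E[\chi|p_0|]\le3$. This proves Property 2 with $D=2N+2D_0+2b$. □

## 4.4 Overall Algorithm

The algorithm never has to find $B$ or $p$. They appear only in the analysis. Set
$$\kappa=(1-\eta)^L,\qquad\tau=\frac{\beta^3}{8\cdot3^{D+1}},\qquad\delta=\frac{\kappa\tau^2}{K^L},\qquad\lambda=\frac2\kappa\Big(\frac{40}{\delta^2}\Big)^2.$$
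Polynomials are represented by their coefficients in the orthonormal Hermite basis.

> **Algorithm 1:** ListsAndPairs$(L,\varepsilon,\eta)$
>
> **Result:** a hypothesis $h:\mathbb R^n\to[K]$
>
> 1. **For** each $T\subseteq[K]$ with $1\le|T|\le L$, run gradient descent over polynomials $q$ of degree at most $D$ on
> $$\mathcal L_T(q)=\mathbb E\Big[\log(1+e^{-q(x)})+\lambda\,\mathbb 1(S\cap T=\emptyset)\log(1+e^{q(x)})\Big].$$
> Stop at a $q_T$ with $\|\nabla\mathcal L_T(q_T)\|_2\le\tau$, and put $\varphi_T=1/(1+e^{-q_T})$.
> 2. Put $\psi_i(x,S)=K^{-L}\sum_T\varphi_T(x)\,\mathbb 1(S\cap T=\{i\})$.
> 3. Apply Lemma 4.1 with these weights and $\delta$, and **return** the all-pairs hypothesis $h$.

**Theorem 4.5.** For every homogeneous linear classifier and all rates in $[0,\eta]$, Algorithm 1 achieves Gaussian error less than $\varepsilon$. Its running time and SQ complexity are at most
$$\exp O\Big(L\log\frac K{1-\eta}+\frac{\Lambda^3}\varepsilon\Big(1+\frac{K\Lambda}L\Big)\log n\Big).$$
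For fixed $\eta,\varepsilon$ and $K\ge\log n$, the choice $L=8\lceil\Lambda\sqrt{K\log n}\,\rceil$ gives $\exp(O(\sqrt{K\log n}\,\log^3K))$.

*Proof.* The stopping condition says that, for every polynomial $p$ of degree at most $D$,
$$\Big|\mathbb E[p(1-\varphi_T)]-\lambda\,\mathbb E[p\,\varphi_T\,\mathbb 1(S\cap T=\emptyset)]\Big|\le\tau\|p\|_2. \tag{4.7}$$

**The weights are nearly clean.** Taking $p=1$ gives $\mathbb E[\varphi_T\mathbb 1(S\cap T=\emptyset)]\le2/\lambda$. If $c(x)\notin T$, independence gives $\Pr[S\cap T=\emptyset\mid x]\ge\kappa$. Hence
$$\mathbb E[\varphi_T\,\mathbb 1(c(x)\notin T)]\le\frac2{\lambda\kappa}=\Big(\frac{\delta^2}{40}\Big)^2.$$
If $S\cap T=\{i\}$ and $c(x)\ne i$, then $c(x)\notin T$. There are at most $K^L$ lists, so the weights $\psi_i$ satisfy the assumptions of Lemma 4.1.

**The error is small.** Suppose that $h$ has error at least $\varepsilon$. Apply Lemma 4.3 to the cones (4.2). We obtain a cone $B\subseteq B_{ij}$ and a list $T$. Let $p$ be the polynomial of Lemma 4.4. Since $J(p)>0$, this polynomial is positive somewhere on $B$, and therefore $i\in T$.

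Whenever $S\cap T=\emptyset$ we have $c(x)\notin T$, and so $p(x)\le0$. Thus (4.7) gives
$$\mathbb E[p(1-\varphi_T)]\le\tau\,3^{D+1}=\beta^3/8.$$
On the other hand, $0\le\varphi_T\le1$ implies
$$\mathbb E[p(1-\varphi_T)]\ge J(p)-\mathbb E[p_+\varphi_T\mathbb 1_B].$$
It follows that $\mathbb E[p_+\varphi_T\mathbb 1_B]\ge\beta^3/8$. By Cauchy–Schwarz, $\mathbb E[\varphi_T\mathbb 1_B]\ge\tau^2$.

For $x\in B$ we have $v_{ij}\cdot x\le0$ and $\Pr[S\cap T=\{i\}\mid x]\ge\kappa$. Hence
$$\mathbb E[\psi_i\,\mathbb 1(v_{ij}\cdot x\le0)]\ge K^{-L}\kappa\tau^2=\delta,$$
which contradicts (4.1).

**The cost.** Each $\mathcal L_T$ is nonnegative, has value at most $1+\lambda$ at zero, and has Hessian at most $(1+\lambda)I/4$. Start at zero, use step size $1/(1+\lambda)$, and estimate gradients to Euclidean accuracy $\tau/4$. Stop when the estimate has norm at most $3\tau/4$.

Every earlier step lowers the objective by at least $\tau^2/(4(1+\lambda))$, so there are at most $4(1+\lambda)^2/\tau^2$ steps. Each gradient has at most $(n+1)^D$ coordinates. Including Lemma 4.1, the total cost is
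$$\mathrm{poly}\big((n+1)^D,\ K^L,\ 1/\kappa,\ 1/\beta\big).$$
Substituting $D=O(\Lambda^3r/\varepsilon)$ and $r=O(1+K\Lambda/L)$ proves the first bound. The second follows because $\log n\le\sqrt{K\log n}$. □

Answering each query with an empirical average gives a learner that works from samples. It has the same bound on time and sample size, up to a factor logarithmic in the inverse failure probability.

# CHAPTER 5. FUTURE WORK AND OVERVIEW

For homogeneous classifiers under the Gaussian, with fixed $\eta,\varepsilon$ and $K\le n$, instance-dependent independent coarsening permits polynomial SQ learning exactly when $K=O(\log n)$. Beyond that point, the exponent of the complexity is $\sqrt{K\log n}$, up to a factor $O(\log^3K)$.

On the algorithmic side, the gap of $\log^3K$ remains. We also have no upper bound that matches the dependence on $\theta$ in Theorem 3.2. The lower bound automatically covers classifiers with offsets, but Lemma 4.4 needs the classes to be cones, so the algorithm does not.

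On the hardness side, the rates in Theorem 3.2 lie in a prescribed interval but oscillate rapidly with the instance. We do not know whether Lipschitz rates are equally hard, or whether the lower bound extends beyond the SQ model under a standard cryptographic assumption.
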